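# Transfer of Smoothness, Strong Semismoothness and Convexity under a Compact Symmetry Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a compact Lie group act orthogonally on finite dimensional spaces $V$ and $W$. Let $v(x)\in V$ and $w(x)\in W$ depend on a parameter, possibly discontinuously, with $w$ locally bounded. Suppose that $q(v(x))$ and $\langle Q(v(x)),w(x)\rangle$ are $C^\infty$ for all invariant polynomials $q$ and equivariant polynomials $Q$. We prove that $\langle f(v(x)),w(x)\rangle$ is $C^k$, $C^{k,\alpha}$, semismooth or strongly semismooth whenever the equivariant map $f$ is. For invariant $f$, the function $f\circ v$ inherits weak convexity if every $q\circ v$ is analytic, and convexity if every $q\circ v$ is a polynomial on $\mathbb R^n$ of degree at most $\deg q$. The last statement extends Gårding's convexity theorem from the symmetric group to all compact Lie groups.

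## 1. Introduction

All vector spaces below are finite dimensional and Euclidean, and $\Omega\subset\mathbb R^n$ is open. We write $\mathcal M_{p,m}$ for the real $p\times m$ matrices and $\mathcal S^p_+$ for the positive semidefinite matrices of order $p$. The supremum over $K$ of the norms of the derivatives of $\varphi$ of order at most $k$ is $\|\varphi\|_{k,K}$. A map is $C^{k,\alpha}$ if its $k$th derivative is locally $\alpha$-Hölder. A function $\varphi$ is *weakly convex* if near each point $\varphi+\kappa\|\cdot\|^2$ is convex for some $\kappa$.

A locally Lipschitz map $\Psi$ is *semismooth* at $x$ if it is directionally differentiable there and
$$\Psi(x+h)-\Psi(x)-D\Psi(x+h)h=o(\|h\|) \tag{1}$$
as $x+h\to x$ through points of differentiability. It is *$\gamma$-order semismooth*, $0<\gamma\le1$, if the error is $O(\|h\|^{1+\gamma})$, and *strongly semismooth* if $\gamma=1$; see [29, Theorem 3.7]. Strong semismoothness makes Newton's method converge quadratically near a solution with nonsingular generalized Jacobian [25].

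Many maps used in that method are defined through a decomposition that cannot be chosen continuously. One is the spectral operator
$$X=U\operatorname{diag}(\lambda)U^T\ \longmapsto\ U\operatorname{diag}(f(\lambda))U^T, \tag{2}$$
where $U$ is orthogonal and $f$ commutes with permutations. Another is the Fischer–Burmeister (FB) function $X+Y-\sqrt{X^2+Y^2}$. D. Sun and J. Sun [30] treated the latter by proving that $A\mapsto\sqrt{AA^T}$ is globally Lipschitz and strongly semismooth. For the second order cone they also constructed a strongly semismooth factor of a particular semidefinite matrix function. Such factors are delicate: Choi's semidefinite quadratic matrix form [9] has none that is differentiable at the origin.

Results of this kind have been proved for particular decompositions and particular properties. See [2, 32] for $C^k$ smoothness, [8, 11, 24, 29, 31] for semismoothness, [6] for Lipschitz continuity of real roots, and [4, 13, 17] for convexity. These cases share one feature: the construction is evidently smooth when $f$ is a polynomial.

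To make this precise, let a compact Lie group $G$ act orthogonally on $V$ and $W$. A map $f:V\to W$ is *equivariant* if $f(gv)=gf(v)$. By Hilbert's finiteness theorem, the invariant polynomials on $V$ have homogeneous generators $\sigma_1,\dots,\sigma_l$, of degrees $d_i\geq1$. The equivariant polynomials form a module over them, with finitely many homogeneous generators $P_j$. Fix an integer $d\ge2$ that bounds all these degrees, and put
$$J(v,w):=\big(\sigma(v),(\langle P_j(v),w\rangle)_j\big).$$
A pair $(v,w):\Omega\to V\times W$ is *$C^r$ modulo $G$* if $w$ is locally bounded and $x\mapsto J(v(x),w(x))$ is $C^r$. Neither $v$ nor $w$ need be continuous. We study
$$f[v,w](x):=\langle f(v(x)),w(x)\rangle . \tag{3}$$
Each entry of (2) has this form, with $v=\lambda$ and $w$ made of products of entries of $U$. If $W=\mathbb R$ with the trivial action and $w=1$, then $f$ is invariant and (3) is $f\circ v$.

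Our aim is to show that the polynomial case decides the matter for every $G$. If $(v,w)$ is $C^r$ modulo $G$, with $r$ above an explicit threshold, then (3) inherits the $C^k$, Hölder and semismoothness properties of $f$.

For $f\in C^\infty$ this follows from theorems of Schwarz [27] and Poénaru [23], which express $f$ through the generators. At finite order, such expressions lose derivatives, already for the symmetric group [3, 26]. The closest earlier work for general $G$ is that of Parusiński and Rainer [20, 21]. They lift sufficiently smooth curves in $V/G$ to Lipschitz and $C^1$ curves in $V$, which gives first order results for invariant $f$. Lifts need not be $C^{1,\alpha}$, so we estimate (3) directly. We borrow the induction over slices and the rescaling from [1, 16, 20], and subtract a Taylor polynomial of $f$ at each scale.

Section 2 proves the regularity theorem. Section 3 treats convexity, for analytic or polynomial data. Section 4 returns to matrix functions.

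## 2. Smoothness and Strong Semismoothness of $f[v,w]$

We use three classical facts.

**(F1)** The map $\sigma$ is proper and induces a homeomorphism of $V/G$ onto $\sigma(V)$ [27].

**(F2)** Every invariant $C^\infty$ function is $\beta\circ\sigma$, and every equivariant $C^\infty$ map is $\sum_j(\beta_j\circ\sigma)P_j$, with $\beta,\beta_j\in C^\infty(\mathbb R^l)$ [23, 27].

**(F3)** Let $a\in V$, let $H$ be its stabilizer, and let $N$ be the normal space of the orbit $Ga$ at $a$. For some $\varepsilon>0$, the map $[g,y]\mapsto g(a+y)$ is a diffeomorphism of $G\times_H\{y\in N:\|y\|<2\varepsilon\}$ onto an open subset of $V$ [5, Chapter VI].

In the situation of (F3), put $U_a:=\{g(a+y):g\in G,\ y\in N,\ \|y\|<\varepsilon\}$. Fix a radial $C^\infty$ function $\chi$ on $N$ that equals $1$ for $\|y\|\le\varepsilon$ and has compact support in $\|y\|<2\varepsilon$. The next lemma is standard for invariants; see [16].

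**Lemma 2.1.** *The $H$-invariant polynomials on $N$ and the $H$-equivariant polynomials $N\to W$ have homogeneous generators of degree at most $d$. If $J_a$ is the corresponding analogue of $J$, there is a $C^\infty$ map $\Lambda_a$ such that $J_a(y,w)=\Lambda_a(J(a+y,w))$ for $\|y\|<\varepsilon$ and $w\in W$.*

*Proof.* Let $q$ be an $H$-invariant polynomial and $Q$ an $H$-equivariant one. The maps $g(a+y)\mapsto\chi(y)q(y)$ and $g(a+y)\mapsto\chi(y)gQ(y)$, extended by zero, are $C^\infty$ on $V$. The first is invariant and the second is equivariant. By (F2), for $\|y\|<\varepsilon$,
$$q(y)=\beta(\sigma(a+y)),\qquad Q(y)=\sum_j\beta_j(\sigma(a+y))P_j(a+y).$$
This provides $\Lambda_a$. Comparing Taylor expansions at $y=0$ shows that the homogeneous components of $\sigma_i(a+\cdot)$ and $P_j(a+\cdot)$ are generators for $H$. □

Suppose that $v$ takes values in $U_a$. Choose $g(x)\in G$ with $g(x)v(x)=a+y(x)$, where $y(x)\in N$ and $\|y(x)\|<\varepsilon$. Put $w^a(x):=g(x)w(x)$. Then
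$$J_a(y,w^a)=\Lambda_a(J(v,w)),\qquad f[v,w]=f(a+\cdot)[y,w^a]. \tag{4}$$
In particular, $(y,w^a)$ is $C^r$ modulo $H$ if $(v,w)$ is $C^r$ modulo $G$.

**Proposition 2.2.** *Let $r\ge\max\{d,k\}$, and let $B$ be the open unit ball of $\mathbb R^n$. Suppose that $(v,w)$ is $C^r$ modulo $G$ on $B$, with $\|J(v,w)\|_{r,B}\le M$ and $\|w\|\le M$. Then every compactly supported equivariant $C^\infty$ map $f$ satisfies*
$$\|D^k(f[v,w])(0)\|\le C\|f\|_{k,V},$$
*where $C$ depends only on the representations, their generators, $n$, $r$ and $M$.*

*Proof.* By (F2), $f[v,w]$ is $C^r$. We use induction on the pair ($\dim G$, number of components of $G$), ordered lexicographically. Thus we may assume the proposition for all proper closed subgroups. Normalize $\|f\|_{k,V}\le1$. The letter $C$ denotes varying constants of the stated kind.

Expressing polynomials through the generators gives the following bound.

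$(*)$ If an invariant polynomial $q$ or an equivariant polynomial $Q$ has degree and coefficients bounded by $C$, then $\|q\circ v\|_{r,B}\le C$ or $\|Q[v,w]\|_{r,B}\le C$, respectively.

Let $V^G$ be the subspace of fixed vectors. Write $v=v_0+v_1$ with $v_0\in V^G$ and $v_1\perp V^G$, and put $c:=v_0(0)$ and $\rho:=\|v_1(0)\|$. The bound $(*)$ applies to the coordinates of $v_0$ and to $\psi:=\|v_1\|^2$. Since $\psi\ge0$,
$$\psi(x)\le\psi(x)+\psi(-x)\le2\rho^2+C\|x\|^2 .$$
Hence $\|c\|\le C$, $\rho\le C$ and
$$\|v(x)-c\|\le C(\rho+\|x\|),\qquad x\in B. \tag{5}$$

Let $T$ be the Taylor polynomial of $f$ at $c$ of degree $k-1$, with $T=0$ if $k=0$. It is equivariant because $c$ is fixed, so $(*)$ controls $T[v,w]$. It remains to treat $e:=f-T$, which satisfies
$$\|D^je(c+y)\|\le C\|y\|^{k-j},\qquad 0\le j\le k,\quad y\in V. \tag{6}$$

If $\rho=0$, then (5) and (6) give $|e[v,w](x)|\le C\|x\|^k$. Since $e[v,w]$ is $C^k$, its $k$th derivative at $0$ is bounded by $C$. This case includes the trivial group.

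If $\rho>0$, put $\delta:=\min\{\rho,1\}$ and
$$\tilde v(x):=\frac{v(\delta x)-c}{\delta},\qquad \tilde w(x):=w(\delta x),\qquad \tilde e(y):=\delta^{-k}e(c+\delta y).$$
Then
$$D^k(e[v,w])(0)=D^k(\tilde e[\tilde v,\tilde w])(0),\qquad \|D^j\tilde e(y)\|\le C\|y\|^{k-j}\quad(j\le k). \tag{7}$$

By (5), $\|\tilde v\|\le C$ on $B$, so $J(\tilde v,\tilde w)$ is bounded by $C$. Each of its components is $\delta^{-j}\theta(\delta x)$, where $j\le d$ and $\theta$ is either $\sigma_i(v-c)$ or $\langle P_i(v-c),w\rangle$. By $(*)$, its $r$th derivative is bounded by $C\delta^{r-j}\le C$. The interpolation inequality for intermediate derivatives now gives
$$\|J(\tilde v,\tilde w)\|_{r,B}\le C. \tag{8}$$

The point $\tilde v(0)$ lies in the compact set $\Sigma:=\{a\perp V^G:1\le\|a\|\le C\}$. Cover $\Sigma$ by finitely many sets $U_a$ with $a\in\Sigma$. By (F1), (8) and the Lebesgue number lemma, there is $\eta\in(0,1]$, independent of the pair and of $f$, such that $\tilde v(\eta B)$ lies in one of these sets $U_a$.

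The stabilizer $H$ of this $a$ is a proper subgroup. Apply (4) to $x\mapsto(\tilde v(\eta x),\tilde w(\eta x))$. By (8) and Lemma 2.1, the resulting pair satisfies the hypotheses for $H$, with $C$ in place of $M$. By (7), the $H$-equivariant map $\chi\,\tilde e(a+\cdot)$ has $C^k$ norm at most $C$ on $N$. The induction hypothesis bounds $\eta^kD^k(\tilde e[\tilde v,\tilde w])(0)$, and (7) completes the proof. □

To reach semismoothness, we restate it through difference quotients. For $\Psi$ Lipschitz near $x$, put $\Psi_t(h):=(\Psi(x+th)-\Psi(x))/t$.

**Lemma 2.3.** *Let $\omega\ge0$ be continuous and nondecreasing. The following are equivalent.*

(i) *The left side of (1) has norm at most $\|h\|\omega(\|h\|)$ at all points of differentiability near $x$.*

(ii) *Whenever $0<s<t$ and $t\|h\|$ is small,*
$$\|\Psi_t(h)-\Psi_s(h)\|\le\|h\|\,\omega(t\|h\|)\log(t/s). \tag{9}$$

*Proof.* If $\Psi$ is differentiable at $x+\tau h$, then $-\tau^2\frac{d}{d\tau}\Psi_\tau(h)$ is the left side of (1) evaluated at $\tau h$. So (ii) gives (i) on taking $t=1$ and $s\uparrow1$.

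Conversely, by the theorems of Rademacher and Fubini, for almost every $h$ this formula holds for almost every $\tau$. Integration gives (9) for these $h$, and continuity gives it for all $h$. □

Condition (9) and directional differentiability both pass to restrictions to affine subspaces. We can now prove the main theorem.

**Theorem 2.4.** *Let $(v,w)$ be $C^r$ modulo $G$ on $\Omega$, let $f:V\to W$ be equivariant, and let $k\ge0$.*

(a) *If $r\ge\max\{d,k\}$ and $f$ is $C^k$, then $f[v,w]$ is $C^k$.*

(b) *If $r\ge\max\{d,k+1\}$ and $f$ is $C^{k,\alpha}$, $0<\alpha\le1$, then $f[v,w]$ is $C^{k,\alpha}$.*

(c) *Let $r\ge d+\max\{d,k+1\}$ and let $f$ be $C^{k,1}$. If $D^kf$ is semismooth, or $\gamma$-order semismooth, at $v(\bar x)$, then $D^k(f[v,w])$ has the same property at $\bar x$.*

*In particular, $f[v,w]$ is strongly semismooth if $f$ is and $r\ge2d$.*

*Proof.* (a) Let $K\subset\Omega$ be compact and convex. Choose $R$ with $\|v\|<R/2$ near $K$, and let $B_R$ be the ball of radius $R$ about $0$ in $V$. Multiply $f$ by a radial cutoff and apply Proposition 2.2, for all orders up to $k$, on balls of a fixed small radius centered in $K$. For $f\in C^\infty$ this gives
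$$\|f[v,w]\|_{k,K}\le C\|f\|_{k,B_R}. \tag{10}$$

For $f\in C^k$, let $f^\epsilon$ be its convolution with a radial mollifier of radius $\epsilon$. It is equivariant, and $f^\epsilon\to f$ locally in $C^k$. By (10), the functions $f^\epsilon[v,w]$ are locally Cauchy in $C^k$, and they converge pointwise to $f[v,w]$. This proves (a) and extends (10) to $f\in C^k$.

(b) Let $L$ be the $C^{k,\alpha}$ norm of $f$ on $B_{R+1}$. For $\epsilon\le1$,
$$\|f-f^\epsilon\|_{k,B_R}\le CL\epsilon^\alpha,\qquad\|f^\epsilon\|_{k+1,B_R}\le CL\epsilon^{\alpha-1}.$$
Apply (10) to these two maps, with orders $k$ and $k+1$, and take $\epsilon=\min\{1,\|x-x'\|\}$. We obtain
$$\|D^k(f[v,w])(x)-D^k(f[v,w])(x')\|\le CL\|x-x'\|^\alpha,\qquad x,x'\in K. \tag{11}$$

(c) Put $a:=v(\bar x)$. By (F1), we may use (4) near $\bar x$, with $y(\bar x)=0$. The function $\|y\|^2$ is $C^2$, nonnegative and zero at $\bar x$. Hence $y(\bar x+h)=O(\|h\|)$.

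Let $T$ be the Taylor polynomial of degree $k$ at $0$ of $f(a+\cdot)|_N$, and put $e:=f(a+\cdot)|_N-T$. Both maps are $H$-equivariant. The function $T[y,w^a]$ is $C^r$ with $r\ge k+2$, so its $k$th derivative is strongly semismooth. It therefore suffices to treat $\varphi:=e[y,w^a]$. By (b), $\Phi:=D^k\varphi$ is Lipschitz near $\bar x$. Also $\Phi(\bar x)=0$, because $\varphi(\bar x+h)=O(\|h\|^{k+1})$.

For $\|h\|<2$ and small $t\ne0$ of either sign, define the bounded pair
$$Y(t,h):=y(\bar x+th)/t,\qquad Z(t,h):=w^a(\bar x+th).$$
At $t=0$, let $(Y,Z)(0,h)$ be any cluster point of $(Y,Z)(t,h)$ as $t\to0$.

Each component of $J_a(Y,Z)$ is $t^{-j}\theta(\bar x+th)$, where $j\le d$, $\theta$ is $C^r$ and $\theta(\bar x+h)=O(\|h\|^j)$. For $j\ge1$, Taylor's formula rewrites it as
$$\frac1{(j-1)!}\int_0^1(1-\tau)^{j-1}D^j\theta(\bar x+\tau th)[h,\dots,h]\,d\tau .$$
By continuity of $J_a$, this formula also gives the value at $t=0$. The case $j=0$ is immediate. Thus $(Y,Z)$ is $C^{r-d}$ modulo $H$, jointly in $(t,h)$ and across $t=0$. Since $r-d\ge\max\{d,k+1\}$, both (10) and (11) hold for $(Y,Z)$ on $[0,t_0]\times\{\|h\|\le1\}$, for some $t_0>0$ and some radius $R$.

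For $0<t\le t_0$ put $e_t(y):=t^{-k-1}e(ty)$. These maps are bounded in $C^{k,1}(B_{R+1})$, and their derivatives of order at most $k$ vanish at $0$. Moreover $D^ke_t$ is the restriction to $N$ of the difference quotient $\Psi_t$ of $\Psi:=D^kf$ at $a$.

Since $e_t[Y,Z](t,h)=t^{-k-1}\varphi(\bar x+th)$, we have for $0<s<t\le t_0$
$$\Phi_t(h)-\Phi_s(h)=D_h^k\big((e_t-e_s)[Y,Z]\big)(t,h)+D^k_h(e_s[Y,Z])(t,h)-D^k_h(e_s[Y,Z])(s,h).$$
Use (10) on the first term, and (11) with $\alpha=1$ on the remaining difference. For $\|h\|\le1$ this yields
$$\|\Phi_t(h)-\Phi_s(h)\|\le C\sup_{B_R}\|\Psi_t-\Psi_s\|+C(t-s). \tag{12}$$

As $\Psi$ is Lipschitz near $a$ and directionally differentiable at $a$, the maps $\Psi_t$ converge uniformly on $B_R$ when $t\downarrow0$. By (12), $\Phi$ is directionally differentiable at $\bar x$.

Finally, let $\Psi$ satisfy (9) with modulus $\omega$. Since $t-s\le t\log(t/s)$, inequality (12) shows that $\Phi$ satisfies (9) with modulus $C(\omega(Rt)+t)$, first for unit $h$ and then for all $h$ by scaling. We may take $\omega(0)=0$ in the semismooth case and $\omega(t)=Ct^\gamma$ in the $\gamma$-order case. Lemma 2.3 finishes the proof. □

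The threshold $2d$ cannot be lowered in general. Take $G=\{\pm1\}$, $V=\mathbb R$, $d=2$, $f(v)=|v|$ and $v(x)=|x|^{7/4}$. Then $v^2$ is $C^3$, but $f\circ v$ is not strongly semismooth at $0$.

## 3. Convexity of $f\circ v$

In this section $f$ is invariant. For $b\in V$ define the support function of an orbit by
$$h_b(v):=\max_{g\in G}\langle gv,b\rangle .$$
For finite $G$, it is the largest root of $\prod_g(\lambda-\langle gv,b\rangle)$, and Gårding's theory [13] is available. For general $G$ we use the Laplace transform of the orbit. The argument is a local form of the one behind the Plancherel–Pólya indicator theorem [22].

Let $\mathcal X\subset\mathbb C^l$ be the variety defined by the polynomial relations among the $\sigma_i$. We need the Kempf–Ness theorem in the following form [28].

**(F4)** There is a closed $G$-invariant cone $\mathcal K\subset V\otimes\mathbb C$, containing $V$, such that $\sigma:\mathcal K\to\mathcal X$ is proper and onto, and its fibers are the $G$-orbits.

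Here $\mathcal K$ is the zero set of the moment map. By homogeneity, there is $c_0$ such that $\|\xi\|\le c_0\max_i|\sigma_i(\xi)|^{1/d_i}$ on $\mathcal K$.

**Lemma 3.1.** *Let $v:(-R,R)\to V$. Suppose that each $\sigma_i\circ v$ extends holomorphically to the disc $|z|<R$, with modulus at most $M^{d_i}$. Then, for every $b\in V$,*
$$t\mapsto h_b(v(t))+11c_0M\|b\|\,t^2/R^2$$
*is convex on $(-R/2,R/2)$.*

*Proof.* Assume $\|b\|=1$. Put $A:=c_0M$ and $\ell(t):=h_b(v(t))$. The function $\ell$ is continuous by (F1), and $|\ell|\le A$.

By the identity theorem, the extension of $\sigma\circ v$ takes values in $\mathcal X$. So its value at $z$ is $\sigma(\xi(z))$ for some $\xi(z)\in\mathcal K$ with $\|\xi(z)\|\le A$. For real $t$ take $\xi(t)=v(t)$. Using the complex bilinear pairing and the Haar probability measure, define
$$E(z,\zeta):=\int_G\exp\big(\zeta\langle g\xi(z),b\rangle\big)\,dg .$$
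The coefficient of $\zeta^j/j!$ is an invariant polynomial in $\xi(z)$. It is therefore holomorphic in $z$, and its modulus is at most $A^j$. Hence $E$ is jointly holomorphic and $|E(z,\zeta)|\le e^{A|\zeta|}$. For real $t$,
$$|E(t,\zeta)|\le1\ \text{ if }\operatorname{Re}\zeta=0,\qquad\lim_{s\to+\infty}s^{-1}\log E(t,s)=\ell(t). \tag{13}$$

By (F4), $\xi(z)$ approaches the orbit $Gv(t)$ as $z\to t$. So for each $\epsilon>0$ and all $z$ close enough to $t$,
$$|E(z,\zeta)|\le\exp\big(\ell(t)\operatorname{Re}\zeta+\epsilon|\zeta|\big),\qquad\operatorname{Re}\zeta\ge0. \tag{14}$$

Fix $s>0$ and real $t,\theta$ with $|t|<R/2$ and $0<|\theta|<R/2$. Put $a:=2|\theta|/R<1$. On the half annulus $a\le|u|\le\rho$, $\operatorname{Re}u\ge0$, consider the subharmonic function
$$S(u):=s^{-1}\log|E(t+i\theta/u,\,su)|-\ell(t)\operatorname{Re}u .$$
On the imaginary axis $t+i\theta/u$ is real, so $S\le0$ there by (13). On the inner arc $S\le2Aa$. On the outer arc $S\le\epsilon\rho$ for large $\rho$, by (14).

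The harmonic function $\frac4\pi\operatorname{Re}\arctan u$ is nonnegative on the right half of the unit disc and equals $1$ on its arc. The maximum principle gives
$$S(u)\le\frac4\pi\Big(2Aa\operatorname{Re}\arctan\frac au+\epsilon\rho\operatorname{Re}\arctan\frac u\rho\Big).$$
Thus $S(1)\le\frac4\pi(2Aa^2+\epsilon)$. Let $\epsilon\to0$ and put $\kappa:=11A/R^2$. Since $32/\pi<11$,
$$s^{-1}\log|E(t+i\theta,s)|\le\ell(t)+\kappa\theta^2. \tag{15}$$

Now apply the sub-mean value inequality to $\log|E(\cdot,s)|$ on a small circle of radius $\delta$ about a real point $t$. Insert (15) and let $s\to\infty$. By (13),
$$\ell(t)\le\frac1{2\pi}\int_0^{2\pi}\ell(t+\delta\cos\alpha)\,d\alpha+\frac{\kappa\delta^2}2 .$$
This says that $z\mapsto\ell(\operatorname{Re}z)+\kappa(\operatorname{Re}z)^2$ is subharmonic. Hence $\ell(t)+\kappa t^2$ is convex. □

**Theorem 3.2.** *Let $v:\Omega\to V$ be any map and let $f$ be invariant.*

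(a) *If $\sigma\circ v$ is real analytic and $f:V\to\mathbb R$ is weakly convex, then $f\circ v$ is weakly convex.*

(b) *Suppose that $\Omega=\mathbb R^n$ and each $\sigma_i\circ v$ is a polynomial of degree at most $d_i$. If $f:V\to(-\infty,+\infty]$ is proper, closed and convex, then $f\circ v$ is convex.*

*Proof.* (a) Near a given point, $\sigma\circ v$ has a bounded holomorphic extension to a complex ball. Lemma 3.1, applied along lines, gives a real ball $\Omega'$ and a constant $\kappa$ such that $h_b\circ v+\kappa\|b\|\|\cdot\|^2$ is convex on $\Omega'$ for all $b$.

Choose $\rho$ with $\|v\|\le\rho$ on $\Omega'$, and $\mu$ such that $f_1:=f+\mu\|\cdot\|^2$ is convex on $B_{\rho+1}$. On the closed ball of radius $\rho$, $f_1$ is a supremum of affine functions $\langle\cdot,b\rangle-c_b$ with bounded slopes. By invariance it is also the supremum of the functions $h_b-c_b$. Hence $f_1\circ v$ is weakly convex. So is $f\circ v$, because $\|v\|^2$ is analytic.

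(b) On any fixed line, Lemma 3.1 applies for every $R\ge1$ with $M=O(R)$. Letting $R\to\infty$ shows that $h_b\circ v$ is convex. By conjugate duality and invariance, $f=\sup_b\{h_b-f^*(b)\}$. □

The next corollary extends the Hoffman–Wielandt inequality and gives global Lipschitz bounds.

**Corollary 3.3.** *Suppose that each $\sigma_i\circ v$ is a form of degree $d_i$ on $\mathbb R^n$. Then $\|v(\cdot)\|^2$ is a quadratic form, and*
$$\operatorname{dist}(Gv(x),Gv(y))\le\|v(x-y)\| .$$
*Consequently $f\circ v$ is globally Lipschitz if the invariant function $f$ is.*

*Proof.* The invariant $\|\cdot\|^2$ is a weighted homogeneous polynomial in the $\sigma_i$. So $\|v(x)\|^2=[x,x]$ for a positive semidefinite symmetric bilinear form $[\cdot,\cdot]$. By (F1), $v(\tau x)\in G\,\tau v(x)$. Thus $h_b\circ v$ is positively homogeneous, and it is subadditive by Theorem 3.2(b).

Take $b=v(y)$. For $\tau>0$,
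$$\|b\|^2=h_b(v(y))\le\|b\|\,\|v(y-\tau x)\|+\tau h_b(v(x)).$$
Letting $\tau\downarrow0$ gives $h_b(v(x))\ge[x,y]$; if $b=0$, both sides vanish. The squared distance between the orbits equals $[x,x]+[y,y]-2h_b(v(x))$, which is therefore at most $[x-y,x-y]$. □

Theorem 3.2(a) is proved only for analytic data. We do not know whether $C^\infty$ data suffice for every $G$.

## 4. Matrix Functions and the FB Function

Let $O(m)$ act on $\mathcal M_{p,m}$ from the right. Its invariants are generated by the entries of $AA^T$ [33], so $d=2$. The first corollary says that the family $A\mapsto AA^T$ studied in [30] is a universal test for functions on the semidefinite cone and on its subsets of bounded rank.

**Corollary 4.1.** *Let $\mathcal R:=\{X\in\mathcal S^p_+:\operatorname{rank}X\le m\}$, let $g:\mathcal R\to\mathbb R$ and $F:\Omega\to\mathcal R$, and put $f(A):=g(AA^T)$ on $\mathcal M_{p,m}$.*

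(a) *If $f$ is $C^k$ and $F$ is $C^{\max\{2,k\}}$, then $g\circ F$ is $C^k$.*

(b) *If $f$ is strongly semismooth and $F$ is $C^4$, then $g\circ F$ is strongly semismooth.*

(c) *If $f$ is convex and $F$ is analytic, then $g\circ F$ is weakly convex. It is convex if, in addition, $\Omega=\mathbb R^n$ and $F$ is a polynomial of degree at most two.*

(d) *If $f$ is globally Lipschitz and $F$ is a homogeneous quadratic map on $\mathbb R^n$, then $g\circ F$ is globally Lipschitz.*

*Proof.* For each $x$ choose any $v(x)\in\mathcal M_{p,m}$ with $v(x)v(x)^T=F(x)$. Apply Theorems 2.4 and 3.2 and Corollary 3.3. □

Conversely, if $g\circ F$ has one of these properties for every admissible $F$, then so does $f$, by the choice $F(A)=AA^T$.

The function $g$ need not depend on eigenvalues alone. For example, let $\xi$ be a bounded random vector in $\mathbb R^p$ with an $O(p)$-invariant law, and let $\phi$ be $C^k$. Taking $f(A)=\mathbb E\,\phi(A\xi)$ shows that $\mathbb E\,\phi(\sqrt{F(x)}\,\xi)$ is $C^k$ for every semidefinite $F$ of class $C^{\max\{2,k\}}$, although $\sqrt F$ need not be differentiable.

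The explicit factorization in [30, Section 3] also becomes unnecessary. In a Euclidean Jordan algebra with unit $e$, let $L(z)$ be multiplication by $z$. For $z$ in the cone of squares, $L(z)$ is positive semidefinite [12], and $\sqrt z=\sqrt{L(z)}\,e$ because $L(z)^je=z^j$. So the FB function is
$$x+y-\sqrt{L(x^2+y^2)}\,e .$$
By [30, Theorem 2.2] and Corollary 4.1(b),(d), it is strongly semismooth and globally Lipschitz. See [14] for the Lipschitz property and [7] for the complex and quaternionic matrix cases.

The equivariant form of Theorem 2.4 covers (2), also for nonsymmetric matrices.

**Corollary 4.2.** *Let $A:\Omega\to\mathcal M_{p,p}$ be $C^\infty$. Suppose that $A(x)=S(x)\operatorname{diag}(\lambda(x))S(x)^{-1}$, with $S$ and $\lambda$ real and $\|S\|\|S^{-1}\|$ locally bounded. Let $f:\mathbb R^p\to\mathbb R^p$ commute with permutations. Then*
$$x\mapsto S(x)\operatorname{diag}\big(f(\lambda(x))\big)S(x)^{-1}$$
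*inherits from $f$ each property in Theorem 2.4.*

*Proof.* Let the symmetric group act on $V=W=\mathbb R^p$. The invariants are generated by the power sums, and the equivariant polynomials by $P_j(\lambda)=(\lambda_i^j)_i$, $0\le j<p$. For a fixed matrix $Z$ put $v:=\lambda$ and $w_i:=(S^{-1}ZS)_{ii}$. Then $w$ is locally bounded, and $J(v,w)$ consists of the $C^\infty$ functions $\operatorname{tr}A^j$ and $\operatorname{tr}(ZA^j)$. Finally, $f[v,w]=\operatorname{tr}(ZS\operatorname{diag}(f(\lambda))S^{-1})$. □

The boundedness of $w$ cannot be dropped. The matrix $A=\begin{pmatrix}y&x\\x^3&y\end{pmatrix}$ is diagonalizable, with eigenvalues $y\pm x^2$, for all real $x,y$. Yet the upper right entry of $|A|$ equals $y/x$ for $|y|<x^2$, which is not Lipschitz near the origin.

The last corollary is a restriction theorem.

**Corollary 4.3.** *Let a compact Lie group $K$ act orthogonally on $\mathbb R^n$. Let $V$ be a subspace that meets every orbit, and let $G$ be a closed subgroup preserving $V$. Suppose that every $G$-invariant polynomial on $V$ extends to a $K$-invariant polynomial. Then a $K$-invariant function on $\mathbb R^n$ has any one of the following properties if and only if its restriction to $V$ has it:*

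- *it is $C^k$, or $C^{k,\alpha}$;*
- *it is $C^{k,1}$ with an everywhere semismooth, or $\gamma$-order semismooth, $k$th derivative;*
- *it is convex, or weakly convex.*

*Proof.* Each property passes to restrictions, by Lemma 2.3 in the semismooth cases. Conversely, choose $v(x)\in Kx\cap V$. Then $\sigma_i\circ v$ is the invariant extension of $\sigma_i$, a form of degree $d_i$. The given function is its restriction composed with $v$, so Theorems 2.4 and 3.2 apply. □

The hypothesis holds for a section of a polar representation [10] and for the fixed space of a principal isotropy group of any representation [18], with $G$ the normalizer in each case. For symmetric matrices, Corollary 4.3 contains the smoothness theorems of [2, 32] and the semismoothness theorem of [24]. Its convexity statement in these settings is due to Kostant, Lewis and Mendes [15, 17, 19].
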